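# The worst-case precision of component-wise under-approximating AE extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** AE extensions under-approximate the image of a box by a function from $\mathbb R^m$ to $\mathbb R^n$. They assign each input to one output, compute $n$ scalar robust ranges, and return a skewed box. We study how precise one application of this construction can be when the scalar ranges are exact, and the assignment, the output preconditioner and a sub-box of inputs are all chosen optimally. Precision is the $n$-th root of the fraction of the volume of the image that is recovered. For surjective linear maps, the worst-case precision is of order $n/m$ when $n\le m\le n^{\alpha n}$, for any fixed $\alpha<1/2$. This order is already obtained by freezing all but $n$ inputs. The worst case over all $m$ is $n^{-n/2}$, up to a factor exponential in $n$. In our high-dimensional examples, an ordinary cube inside the image has constant precision. The same limits apply to smooth elementary functions with surjective Jacobian as the input box shrinks, whatever the order of the extension. We also bound the number of subdivisions needed, and prove a super-exponential loss at long horizons for a system of oscillators with a single input.

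## 1. Introduction

An under-approximation of a reachable set contains only states that the system can reach. It can therefore refute a safety property, or show that an over-approximation is nearly exact. Computing one is difficult because values that are reachable separately by the components of a function need not be reachable together.

Goubault and Putot (2020) solve this difficulty with AE extensions, that is, statements whose universal quantifiers precede their existential ones. Each input is controlled by one output and is a disturbance for all the others. Goubault and Putot (2021) refine the construction with higher-order Taylor extensions, quadrature formulae and preconditioning. They also suggest restricting or partitioning the input box.

We ask how far such refinements can go. We grant the method exact scalar ranges and unlimited time to choose the assignment, the preconditioner and the sub-box. The loss that remains comes from the reduction to scalar problems, and we show that it can be very large.

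### Contents and contributions

Let $\eta(n,m)$ be the best precision that can be guaranteed for all linear maps of rank $n$ with $m$ inputs. It is defined in Section 2.

- Section 3 states the main result, Theorem 2. For all $m\ge n\ge2$, with absolute constants $\kappa_1,\kappa_2>0$,
$$\max\Big\{\frac{n}{em},\Big(\frac{\kappa_1}{n}\Big)^{n/2}\Big\}\le\eta(n,m)\le\max\Big\{\frac{240\,n\log^2n}{m},\Big(\frac{\kappa_2}{n}\Big)^{n/2}\Big\}.$$
The factor $\log^2 n$ can be replaced by a constant when $m\le n^{\alpha n}$ with $\alpha<1/2$ fixed. This section proves the upper bounds. The main step holds for arbitrarily ill-conditioned preconditioners: if the columns of the matrix are unit vectors, a large certified box forces many of them into one cross-polytope of small volume.
- Section 4 proves the lower bounds by constructing suitable sub-boxes. It then estimates how many skewed boxes are needed to cover half of the image.
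- Section 5 transfers the results to non-linear functions on small boxes, and treats an explicit time-invariant system.

### Related work

AE extensions originate in modal interval analysis (Goldsztejn, 2012). Goldsztejn and Jaulin (2010) under-approximate images of square systems by a preconditioned test based on diagonal dominance. Mullier et al. (2013) extend this test to non-square systems by extracting a square sub-matrix. On a surjective linear map, their test gives radii no larger than those studied here.

The assignment of inputs to outputs is also used for arbitrary quantifier alternations (Goubault and Putot, 2023). Goubault et al. (2026, Section 3.3.3) observe that it makes inner approximations coarser, and that the zonotopic method of Goubault and Putot (2026) avoids it. That method is not subject to our bounds. We know of no earlier quantitative bound on the loss under optimal choices of sub-box and preconditioner.

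Several of our tools are classical. We use the determinant bound of Price (1951) and the normalization of Lewis (1978), applied to zonotopes by Ball (1991). The counting argument of Lemma 3 follows the method of Gluskin (1981) for random polytopes; see also Szarek (1990). A super-exponential rate of the same form appears in the bound of Karasev et al. (2015) on the smallest solid angle of a simplex, which we do not use.

### Notations

Throughout, $m\ge n\ge2$ and $\boldsymbol x=[-1,1]^m$. The Euclidean norm is $|\cdot|$. The unit balls of $\|\cdot\|_1$ and $|\cdot|$ in $\mathbb R^n$ are $\mathbb B_1$ and $\mathbb B_2$. Their volumes are $2^n/n!$ and $\omega_n$, where
$$(4/n)^{n/2}\le\omega_n\le(2\pi e/n)^{n/2}.$$
We write $\operatorname{size}(K)=\operatorname{vol}(K)^{1/n}$, so that the size of a cube is its side. A non-singular matrix $L$ defines the cross-polytope $K_L=\{z:\|Lz\|_1\le1\}$. Logarithms are natural, and $\kappa,\kappa_1,\kappa_2,\dots$ are positive absolute constants.

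## 2. Background: skewed boxes from robust ranges

### 2.1 Component-wise AE extensions

**Definition 1.** A *configuration* consists of

- a sub-box $\boldsymbol y$ of the input box, with center $x^0$ and radii $t_j\ge0$;
- a non-singular $n\times n$ preconditioner $C$, with rows $c_1,\dots,c_n$;
- an assignment $\pi:\{1,\dots,m\}\to\{1,\dots,n\}$, with classes $S_i=\pi^{-1}(i)$.

For a function $f:\mathbb R^m\to\mathbb R^n$, put $g_i=\langle c_i,f\rangle$. The $i$-th *robust range* is
$$\mathcal R_i=\{z:\ (\forall x_j\in\boldsymbol y_j)_{j\notin S_i}\ (\exists x_j\in\boldsymbol y_j)_{j\in S_i}\ \ z=g_i(x)\}.$$

The mean-value extension is the interval with center $g_i(x^0)$ and radius
$$\sum_{j\in S_i}t_j\min_{\boldsymbol y}|\partial_jg_i|-\sum_{j\notin S_i}t_j\max_{\boldsymbol y}|\partial_jg_i| .$$
It is empty if this radius is negative.

**Theorem 1** (Goubault and Putot, 2020, Theorems 2 and 3). *Let $f$ be continuously differentiable and elementary, that is, composed of arithmetic operations and the usual transcendental functions. Let $\boldsymbol z_i$ be the mean-value extensions. Then $\boldsymbol z_i\subseteq\mathcal R_i$, and the skewed box $C^{-1}(\boldsymbol z_1\times\dots\times\boldsymbol z_n)$ is included in $f(\boldsymbol y)$.*

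Higher-order extensions and quadrature aim at larger intervals inside $\mathcal R_i$. We bound all such refinements at once by working with $\mathcal R_i$ itself.

### 2.2 The linear case

Let $f(x)=Ax$ on $\boldsymbol x$, where $A$ has rank $n$ and columns $a_1,\dots,a_m$. The image is the zonotope $Z=A\boldsymbol x$. Its volume is $2^n\sum_{|I|=n}|\det A_I|$, where $A_I$ consists of the columns indexed by $I$ (Shephard, 1974). Hadamard's inequality and $n!\ge(n/e)^n$ give
$$\operatorname{size}(Z)\le\frac{2e}{n}\sum_j|a_j|. \tag{1}$$

For a configuration, we have $0\le t_j\le1$. Set
$$M_{ik}=\sum_{j\in S_k}t_j|\langle c_i,a_j\rangle|,\qquad r_i=M_{ii}-\sum_{k\ne i}M_{ik}. \tag{2}$$
Then $\mathcal R_i=\langle c_i,Ax^0\rangle+[-r_i,r_i]$, so the mean-value extension is exact. The resulting skewed box is
$$P=Ax^0+C^{-1}\prod_i[-r_i,r_i].$$
It has positive volume exactly when all $r_i>0$. We then call the configuration *proper*.

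**Definition 2.** The *precision* $\eta(A)$ is the supremum of $\operatorname{size}(P)/\operatorname{size}(Z)$ over proper configurations. We write $\eta(n,m)$ for the infimum of $\eta(A)$ over $n\times m$ matrices of rank $n$.

The precision does not change if we add zero columns to $A$, or multiply $A$ on the left by a non-singular matrix.

**Example 1.** Take $f(x)=(x_1+x_3,\ x_2+x_3)$, whose image has area $12$. Choose $C=I$, $S_1=\{1,3\}$, $S_2=\{2\}$ and radii $(1,1,t)$. Then $r=(1+t,1-t)$, and $P$ has area $4(1-t^2)$. The full input box gives only a segment. For this preconditioner and assignment, it is best to freeze $x_3$.

We need two standard facts on diagonal dominance. The second is due to Price (1951).

**Lemma 1.** *Let $N$ be a square matrix with $\rho_i=|N_{ii}|-\sum_{k\ne i}|N_{ik}|>0$ for all $i$.*

*(a) $N$ is non-singular, and if $|(Ns)_i|\le\rho_i$ for all $i$, then $\|s\|_\infty\le1$.*

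*(b) For any total order $\prec$ on the indices, $|\det N|\ge\prod_i\big(|N_{ii}|-\sum_{k\succ i}|N_{ik}|\big)$.*

**Proof.** If $|s_i|=\|s\|_\infty$, then $|(Ns)_i|\ge\rho_i\|s\|_\infty$. This gives (a).

For (b), let $i$ be the first index, and let $N'$ be obtained by deleting row and column $i$. By (a) applied to $N'$, the vector $s=N'^{-1}(N_{ki})_{k\ne i}$ satisfies $\|s\|_\infty\le1$. Since $\det N=(N_{ii}-\sum_{k\ne i}N_{ik}s_k)\det N'$, the claim follows by induction. ∎

For a proper configuration, define
$$w_k=\sum_{j\in S_k}t_j,\qquad v_k=\sum_{j\in S_k}t_j\operatorname{sign}(\langle c_k,a_j\rangle)\,a_j .$$
Let $V$ have columns $v_k$, and put $N=CV$. Then
$$N_{ii}=M_{ii},\qquad |N_{ik}|\le M_{ik}, \tag{3}$$
so Lemma 1 applies to $N$ and to its principal sub-matrices.

**Lemma 2.** *For a proper configuration, $P\subseteq Ax^0+V[-1,1]^n\subseteq Z$. If the columns of $A$ are unit vectors, then $|v_k|\le w_k$ and $\operatorname{size}(P)\le2(\prod_kw_k)^{1/n}$.*

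**Proof.** The matrix $V$ is non-singular because $N$ is. If $Ax^0+Vs\in P$, then $|(Ns)_i|\le r_i\le\rho_i$ for all $i$, so $\|s\|_\infty\le1$. The second inclusion holds because the $S_k$ are disjoint. The remaining claims are the triangle inequality and Hadamard's inequality. ∎

## 3. Limits on the precision of AE extensions

**Theorem 2.** *For all $m\ge n\ge2$,*
$$\max\Big\{\frac{n}{em},\Big(\frac{\kappa_1}{n}\Big)^{n/2}\Big\}\le\eta(n,m)\le\max\Big\{\frac{240\,n\log^2n}{m},\Big(\frac{\kappa_2}{n}\Big)^{n/2}\Big\}. \tag{4}$$
*If moreover $1/n\le\varepsilon\le1/2$ and $m\le(n^{1/2-\varepsilon}/330)^n$, then*
$$\eta(n,m)\le\frac{240}{\varepsilon^2}\cdot\frac nm. \tag{5}$$

For fixed $0<\alpha<1/2$ and $m\le n^{\alpha n}$, we can take $\varepsilon=(1/2-\alpha)/2$ once $n$ is large. Only finitely many pairs $(n,m)$ remain. Hence $\eta(n,m)=\Theta(n/m)$ in this range, with constants depending only on $\alpha$.

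We prove the upper bounds in this section. The following example shows their source.

**Example 2.** Suppose the columns of $A$ are unit vectors and $C$ is orthogonal. By (2),
$$\sum_ir_i=\sum_jt_j\big(2|\langle c_{\pi(j)},a_j\rangle|-\|Ca_j\|_1\big).$$
Each term is at most $1$, and it is positive only if $\|Ca_j\|_1<2$. Thus $\operatorname{size}(P)$ is at most $2/n$ times the number of columns in the cross-polytope $K_{C/2}$. This cross-polytope contains a fraction at most $4^n/(n!\,\omega_n)$ of the unit sphere, by (10) below. The fraction is less than $2\cdot10^{-5}$ for $n=20$, and less than $2\cdot10^{-10}$ for $n=30$.

### 3.1 Arbitrary preconditioners

For general $C$ this argument fails. The rows of $C$ may be almost dependent, and the weights $w_k$ may have very different magnitudes. We therefore select a block of $h$ outputs. We rescale the other rows of $C$ according to how much this block disturbs them, and replace the rows of the block by orthogonal ones.

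**Theorem 3.** *Let $A$ have unit columns, let $P$ come from a proper configuration, and let $1\le h<n$ be an integer. There is a matrix $L$ such that*
$$|\det L|\ge60^{-n}h^{-h/2}\qquad\text{and}\qquad\#\{j:a_j\in K_L\}\ge\frac{h}{8e}\operatorname{size}(P).$$

**Proof.** *Step 1: blocks of large weight.* Number the outputs so that $w_1\ge\dots\ge w_n>0$. For integers $1\le\beta\le n/h$, let
$$F_\beta=\{(\beta-1)h+1,\dots,\beta h\},\qquad W_\beta=\sum_{k\in F_\beta}w_k.$$
Let $g$ be a value of $\beta$ maximizing $\beta W_\beta$, and put $\tau=gW_g$.

We claim that $w_i\le2\tau/i$ for all $i$. If $i\le h$, then $iw_i\le W_1\le\tau$. If $i>h$, take $\beta=\lfloor i/h\rfloor$. Then $w_i\le W_\beta/h\le\tau/(\beta h)\le2\tau/i$. Consequently, for any set $J$ of outputs,
$$\prod_{k\in J}w_k\le\frac{(2\tau)^{|J|}}{|J|!}. \tag{6}$$
Lemma 2 now gives $\operatorname{size}(P)\le4e\tau/n$. Since $g\le n/h$, every $\beta\le g$ satisfies
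$$W_\beta\ge\frac\tau g\ge\frac{h}{4e}\operatorname{size}(P). \tag{7}$$

*Step 2: choice of one block.* For $i\ne k$, let $M'_{ik}=M_{ik}+r_i/n$. These numbers are positive, and $\sum_{k\ne i}M'_{ik}\le M_{ii}$. For $\beta\le g$ and $i\notin F_\beta$, put
$$Q_{i\beta}=\sum_{k\in F_\beta}M'_{ik}.$$
Let $D_\beta$ be the absolute value of the determinant of $N$ with the rows and columns of $F_\beta$ deleted. We show that some $\beta\le g$ satisfies
$$D_\beta\ge(g/e)^{n-h}\prod_{i\notin F_\beta}Q_{i\beta}. \tag{8}$$

Arrange the blocks $F_1,\dots,F_g$ in a uniformly random order, and place the indices $i>gh$ after them. Let $F_\beta$ be the first block. For $i\notin F_\beta$, let $\Gamma_i$ be the set of $\gamma\le g$ such that all of $F_\gamma$ strictly precedes $i$. This set contains $\beta$. By (3),
$$|N_{ii}|-\sum_{k\succ i}|N_{ik}|\ \ge\ \sum_{k\prec i}M'_{ik}\ \ge\ \sum_{\gamma\in\Gamma_i}Q_{i\gamma}.$$
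Lemma 1(b) and the arithmetic-geometric mean inequality give
$$\log D_\beta\ge\sum_{i\notin F_\beta}\log|\Gamma_i|+\sum_{i\notin F_\beta}\frac1{|\Gamma_i|}\sum_{\gamma\in\Gamma_i}\log Q_{i\gamma}. \tag{9}$$

The first sum does not depend on the order. Using $(g-1)!\ge(g/e)^{g-1}$, we have
$$\prod_{i\notin F_\beta}|\Gamma_i|=((g-1)!)^h\,g^{n-gh}\ge(g/e)^{n-h}.$$

In the second sum, each term $\log Q_{i\gamma}$ with $\gamma\le g$ and $i\notin F_\gamma$ has expected coefficient $1/g$. This is immediate for $i>gh$. For $i\le gh$, the coefficients of row $i$ sum to $1$ when the block of $i$ is not first, and vanish otherwise. Their expected sum is thus $(g-1)/g$, and by symmetry it is shared equally among the $g-1$ other blocks.

The first block is uniformly distributed, so the expectation of (9) yields
$$\frac1g\sum_{\beta\le g}\log D_\beta\ge(n-h)\log\frac ge+\frac1g\sum_{\beta\le g}\sum_{i\notin F_\beta}\log Q_{i\beta}.$$
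Hence (8) holds for some $\beta$, which we now fix.

*Step 3: the cross-polytope.* For $i\notin F_\beta$, set
$$\ell_i=\frac{W_\beta}{nQ_{i\beta}}\,c_i .$$
Let $\Delta$ be the $(n-h)$-dimensional volume of the parallelotope spanned by these vectors. Consider the matrix $(\langle\ell_i,v_k\rangle)_{i,k\notin F_\beta}$. By (8) and (7), its determinant has absolute value at least
$$\Big(\frac{gW_\beta}{en}\Big)^{n-h}\ge\Big(\frac{\tau}{en}\Big)^{n-h}.$$
By the Cauchy–Binet formula and the inequalities of Cauchy–Schwarz and Hadamard, this absolute value is at most $\Delta\prod_{k\notin F_\beta}w_k$. Using (6) and $n^{n-h}/(n-h)!\le e^n$, we obtain
$$\Delta\ge\frac{(n-h)!}{(2en)^{n-h}}\ge(2e^2)^{-n}.$$

Complete the rows $\ell_i$ to a square matrix $L_0$. For the $h$ new rows, take an orthonormal basis of the orthogonal complement of the $\ell_i$, divided by $\sqrt h$. Then $|\det L_0|=\Delta h^{-h/2}$. The new rows together contribute at most $1$ to $\|L_0a_j\|_1$, by the Cauchy–Schwarz inequality.

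Let $S=\bigcup_{k\in F_\beta}S_k$, so that $\sum_{j\in S}t_j=W_\beta$. For each $i\notin F_\beta$, we have $\sum_{j\in S}t_j|\langle\ell_i,a_j\rangle|\le W_\beta/n$. Therefore
$$\sum_{j\in S}t_j\|L_0a_j\|_1\le2W_\beta .$$
By Markov's inequality, the indices $j\in S$ with $\|L_0a_j\|_1\le4$ have total weight at least $W_\beta/2$. As $t_j\le1$, there are at least $W_\beta/2$ of them. Take $L=L_0/4$, and conclude by (7) and $8e^2<60$. ∎

### 3.2 Random matrices

Let $a$ be uniform on the unit sphere. If $a\in K_L$, the whole segment $[0,a]$ lies in $K_L$. Hence
$$\Pr(a\in K_L)\le\frac{\operatorname{vol}(K_L)}{\omega_n}=\frac{2^n}{n!\,\omega_n|\det L|}\le\frac{(e/\sqrt n)^n}{|\det L|}. \tag{10}$$
The matrix $L$ of Theorem 3 depends on $A$, so we need a uniform version of this estimate.

**Lemma 3.** *Let $a_1,\dots,a_m$ be independent and uniform on the unit sphere, let $d>0$, and let $s\ge1$ be an integer. The probability that some $K_L$ with $|\det L|\ge d$ contains $n+s$ of these points is at most*
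$$m^n\,(3n^2)^{n^2}\Big(\frac{m\,(2e/\sqrt n)^n}{d}\Big)^s.$$

**Proof.** Almost surely, any $n$ of the points are linearly independent. Suppose $K_L$ contains $n+s$ of them. Among these, choose $n$ forming a matrix $B$ of largest $|\det B|$. By Cramer's rule, each of the other $s$ points equals $Bu$ with $\|u\|_\infty\le1$.

The entries of $Y=LB$ lie in $[-1,1]$. Round them, one at a time, to an adjacent multiple of $n^{-2}$. The absolute value of the determinant is convex in each entry, so we can always round in a direction that does not decrease it. Call the result $Y'$, and let $L'=Y'B^{-1}$. Then $|\det L'|\ge d$, and each of the other $s$ points satisfies
$$\|L'Bu\|_1\le\|Yu\|_1+\|(Y'-Y)u\|_1\le2 .$$

There are at most $m^n$ choices for the indices of $B$, at most $(3n^2)^{n^2}$ for $Y'$, and at most $m^s$ for the other indices. Fix these choices and condition on $B$. This determines $L'$. If $|\det L'|\ge d$, the other points fall independently in $K_{L'/2}$, each with probability at most $(2e/\sqrt n)^n/d$ by (10). A union bound concludes. ∎

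**Theorem 4.** *Let $1/n\le\varepsilon\le1/2$ and $960\,n\le m\le(n^{1/2-\varepsilon}/330)^n$. Let the columns of $A$ be independent and uniform on the unit sphere. With probability at least $1-110^{-n^2}-e^{-m/(10n)}$,*

*(a) every proper configuration satisfies $\operatorname{size}(P)\le240/\varepsilon^2$;*

*(b) $Z$ contains a centered axis-parallel cube of side $m/n$.*

In this range, the size of the image grows linearly with $m$, while the certified size stays bounded. By (1), the cube in (b) has precision at least $1/(2e)$. The loss is therefore not caused by the use of boxes to represent the result.

**Proof.** (a) Take
$$h=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2,\qquad d=60^{-n}n^{-\varepsilon n/2},\qquad s=\lceil5n/\varepsilon\rceil.$$
Since $120e<330$, we have $m(2e/\sqrt n)^n/d\le n^{-\varepsilon n/2}$. The probability in Lemma 3 is thus at most
$$(\sqrt n/330)^{n^2}(3n^2)^{n^2}n^{-5n^2/2}=110^{-n^2}.$$
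Outside this event, every $K_L$ with $|\det L|\ge d$ contains at most $n+s-1\le11n/(2\varepsilon)$ columns. As $d\le60^{-n}h^{-h/2}$, Theorem 3 gives
$$\operatorname{size}(P)\le\frac{8e}{h}\cdot\frac{11n}{2\varepsilon}\le\frac{88e}{\varepsilon^2}<\frac{240}{\varepsilon^2}.$$

(b) The support function of $Z$ is $y\mapsto\sum_j|\langle y,a_j\rangle|$. For $|y|=1$, comparison with a Gaussian vector gives $\mathbb E|\langle y,a_j\rangle|\ge\sqrt{2/(\pi n)}>0.797/\sqrt n$. Let
$$X=\sup_{|y|=1}\sum_j\big(\mathbb E|\langle y,a_j\rangle|-|\langle y,a_j\rangle|\big).$$
Let $\sigma_j$ be independent random signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$\mathbb EX\le2\,\mathbb E\Big|\sum_j\sigma_ja_j\Big|\le2\sqrt m\le0.065\,m/\sqrt n .$$
Changing one column changes $X$ by at most $1$. Hence $\Pr(X>\mathbb EX+u)\le e^{-2u^2/m}$ (McDiarmid, 1989). Take $u=0.23\,m/\sqrt n$. With probability at least $1-e^{-m/(10n)}$, the support function is at least $m/(2\sqrt n)$ on the sphere. Then $Z$ contains the ball of this radius, and so the cube of side $m/n$. ∎

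**Proof of the upper bounds in Theorem 2.** If $m<960n$, the right-hand side of (5) exceeds $1$. Otherwise (5) follows from Theorem 4.

For (4), take $\kappa_2\ge1800^2$, so that the bound is trivial for $n\le1800^2$. For larger $n$, let $m_*=\lfloor(\sqrt n/900)^n\rfloor\ge n$. If $m\le m_*$, apply (5) with $\varepsilon=1/\log n$, noting that $330e<900$. If $m>m_*$, adding zero columns shows that
$$\eta(n,m)\le\eta(n,m_*)\le\frac{240\,n\log^2n}{m_*}\le\Big(\frac{\kappa_2}n\Big)^{n/2}$$
for a large enough constant $\kappa_2$. ∎

**Remark 1.** We have not optimized the constants. The hypotheses of Theorem 4 force $n>10^5$, so it should be read as an asymptotic statement.

## 4. Matching constructions: sub-boxes and subdivisions

### 4.1 Choosing a sub-box

The next result completes the proof of Theorem 2.

**Theorem 5.** *Every $n\times m$ matrix of rank $n$ has a proper configuration with*
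$$\frac{\operatorname{size}(P)}{\operatorname{size}(Z)}\ge\max\Big\{\frac n{em},\Big(\frac{\kappa_1}n\Big)^{n/2}\Big\}.$$

The first bound keeps only $n$ inputs. The second keeps $n$ clusters of nearly parallel columns.

**Proof.** Choose $I$ maximizing $|\det A_I|$. Take $t_j=1$ on $I$ and $t_j=0$ elsewhere, with $C=A_I^{-1}$ and the corresponding assignment. Then $P=A_I[-1,1]^n$, and
$$\operatorname{vol}(Z)\le\binom mn\operatorname{vol}(P)\le(em/n)^n\operatorname{vol}(P).$$
We turn to the second bound.

*Step 1: normalization.* Discard the zero columns. After multiplying $A$ on the left by a non-singular matrix, we may assume that
$$a_j=\lambda_ju_j,\qquad\lambda_j>0,\qquad|u_j|=1,\qquad\sum_j\lambda_ju_ju_j^{\top}=I.$$
This is the normalization of Lewis (1978). Up to scaling, it is the first-order condition for minimizing $\sum_j|Ta_j|$ subject to $\det T=1$. Taking traces gives $\sum_j\lambda_j=n$. So $\mu(j)=\lambda_j/n$ is a probability distribution, and $\operatorname{size}(Z)\le2e$ by (1).

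Draw $j_1,\dots,j_n$ independently from $\mu$, and let $B$ have columns $b_k=u_{j_k}$. Put $\delta=e^{-n}$. By the Cauchy–Binet formula, $\mathbb E(\det B)^2=n!/n^n\ge\delta$. Since $|\det B|\le1$,
$$\Pr(|\det B|\ge\delta)\ge\delta-\delta^2\ge\delta/2. \tag{11}$$

*Step 2: clusters.* Fix $k$ and condition on the draws other than $j_k$. Suppose that the $b_l$, $l\ne k$, span a parallelotope of $(n-1)$-dimensional volume at least $\delta$. Let $\nu_k$ be a unit normal to their span, and define
$$H_k=\operatorname{conv}\big(\{\pm b_l:l\ne k\}\cup\{\pm(\delta/n)\nu_k\}\big).$$
Then $H_k\subseteq\mathbb B_2$ and $\operatorname{vol}(H_k)\ge2^n\delta^2/(n\cdot n!)$.

Take a maximal family of disjoint translates of $H_k/16$ with centers in $\mathbb B_2$. They lie in $\frac{17}{16}\mathbb B_2$, so their number is at most
$$\Lambda=\frac{17^n\,\omega_n\,n\cdot n!}{2^n\delta^2}\le(\kappa n)^{n/2}.$$
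By maximality, the translates of $H_k/8$ with the same centers cover $\mathbb B_2$. We can thus partition the indices into at most $\Lambda$ clusters, such that $u_j-u_{j'}\in H_k/4$ within each cluster. This partition does not depend on $j_k$.

Let $J_k$ be the cluster containing $j_k$, and put $p=\delta/(4n\Lambda)$. The conditional probability that $\mu(J_k)<p$ is at most $\Lambda p=\delta/(4n)$.

When $|\det B|\ge\delta$, all the $H_k$ are defined. By (11) and a union bound over $k$, some draw satisfies $|\det B|\ge\delta$ and $\mu(J_k)\ge p$ for all $k$. Fix such a draw.

Each row of $B^{-1}$ has norm at most $1/\delta$, by Hadamard's inequality. Hence $\|B^{-1}\nu_k\|_1\le n/\delta$, and $B^{-1}H_k\subseteq\mathbb B_1$. Writing $e_k$ for the standard basis vectors, we get
$$\|B^{-1}u_j-e_k\|_1\le1/4\qquad(j\in J_k). \tag{12}$$
In particular, the $J_k$ are disjoint.

*Step 3: radii.* Let $G_{ik}$ be the $\mu$-average of $|(B^{-1}u_j)_i|$ over $j\in J_k$. By (12), $G_{kk}\ge3/4$, and the off-diagonal part $E$ of $G$ has column sums at most $1/4$. The Neumann series shows that $(\frac34I-E)^{-1}$ is non-negative, with column sums at most $2$. Therefore
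$$s=\frac1{2n}\Big(\frac34I-E\Big)^{-1}(1,\dots,1)^\top$$
has all its entries in $[0,1]$.

Take $C=B^{-1}$ and $x^0=0$. Assign each $j\in J_k$ to output $k$, with $t_j=s_kp/\mu(J_k)\le1$. Give the other inputs radius $0$. Then $M_{ik}=np\,G_{ik}s_k$, and
$$r_i\ge np\,\big(\tfrac34s-Es\big)_i=p/2 .$$
Thus $\operatorname{size}(P)\ge p|\det B|^{1/n}\ge p/e$. The precision is at least $p/(2e^2)\ge(\kappa_1/n)^{n/2}$. ∎

**Remark 2.** The restriction to sub-boxes is essential for the upper bounds. In the normalization of Step 1, let $U$ be the $m\times n$ matrix with rows $u_j^\top/\sqrt n$. It maps $[-1,1]^n$ into $\boldsymbol x$, and $AU=I/\sqrt n$. The AE extension of $y\mapsto AUy$ therefore has precision at least $1/(e\sqrt n)$ relative to $Z$, for every $m$. So a linear reparameterization of the inputs reduces the worst-case loss from super-exponential to polynomial.

### 4.2 Subdivisions

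One may also take a union of skewed boxes, computed on different sub-boxes. Let $\mathcal N(A)$ be the least number of proper configurations whose skewed boxes cover at least half of the volume of $Z$. The sub-boxes may overlap. Let $\mathcal N(n,m)$ be the supremum of $\mathcal N(A)$ over $n\times m$ matrices of rank $n$.

**Corollary 1.** *For all $m\ge n\ge2$,*
$$\tfrac12\,\eta(n,m)^{-n}\le\mathcal N(n,m)\le\min\big\{(em/n)^n,\ (\kappa_3n)^{n^2/2}\big\}.$$
*In particular, $\mathcal N(n,m)^{1/n}=\Theta(m/n)$ for $m\le n^{\alpha n}$ with $\alpha<1/2$ fixed. The supremum of $\mathcal N(n,m)$ over $m$ is $n^{n^2/2}$, up to a factor exponential in $n^2$.*

**Proof.** Each skewed box covers a fraction at most $\eta(A)^n$ of $Z$. This gives the lower bound.

The zonotope $Z$ is tiled by images of $n$-dimensional faces of $\boldsymbol x$, one for each non-singular $A_I$ (Shephard, 1974). Each tile comes from a proper configuration with $C=A_I^{-1}$. Hence $\mathcal N(A)\le\binom mn\le(em/n)^n$.

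Now take the configuration of Theorem 5, centered at $0$, and let $\theta=1/(2n)$. Multiply its radii by $\theta$ and move its center within $(1-\theta)\boldsymbol x$. This produces $z+\theta P$ for any $z\in(1-\theta)Z$. Choose a maximal set of such points $z$ for which the sets $z+\theta P/2$ are disjoint. These sets lie in $Z$, so there are at most $(4n)^n(n/\kappa_1)^{n^2/2}\le(\kappa_3n)^{n^2/2}$ of them. By maximality, the sets $z+\theta P$ cover $(1-\theta)Z$, which has at least half of the volume of $Z$.

The last two assertions follow from Theorem 2. ∎

## 5. Application to non-linear functions and discrete-time systems

### 5.1 Extensions of arbitrary order

Let $f$ be elementary and continuously differentiable near $0$, with Jacobian $A$ of rank $n$ at $0$. For small $\delta>0$, consider all configurations in the input box $\delta\boldsymbol x$. Consider also all intervals $\boldsymbol z_i\subseteq\mathcal R_i$ for which $P=C^{-1}(\boldsymbol z_1\times\dots\times\boldsymbol z_n)$ lies in $f(\delta\boldsymbol x)$. Let $\eta_\delta(f)$ be the supremum of $\operatorname{size}(P)/\operatorname{size}(f(\delta\boldsymbol x))$ over these choices. This covers every sound use of Taylor extensions or quadrature for the scalar ranges.

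**Theorem 6.** *Under these assumptions, $\eta_\delta(f)\to\eta(A)$ as $\delta\to0$. The limit is the same if only mean-value extensions are allowed.*

**Proof.** Replace $f$ by $f_\delta(x)=(f(\delta x)-f(0))/\delta$ on $\boldsymbol x$. This converges to $x\mapsto Ax$ in the $C^1$ norm. Let $\xi_\delta=\max_{\boldsymbol x}|f_\delta(x)-Ax|$.

We first compare the images. Clearly $f_\delta(\boldsymbol x)\subseteq Z+\xi_\delta\mathbb B_2$. Fix $0<\theta<1$ and a right inverse $A^+$ of $A$. For small $\delta$ and every $x\in(1-\theta)\boldsymbol x$, the map
$$y\mapsto A(x+A^+y)-f_\delta(x+A^+y)$$
sends $\xi_\delta\mathbb B_2$ into itself, with $x+A^+y\in\boldsymbol x$. By Brouwer's theorem it has a fixed point, at which $f_\delta(x+A^+y)=Ax$. So $(1-\theta)Z\subseteq f_\delta(\boldsymbol x)$. It follows that $\operatorname{size}(f_\delta(\boldsymbol x))\to\operatorname{size}(Z)$.

For a fixed proper configuration of $A$, the mean-value radii of $f_\delta$ tend to the $r_i$. By Theorem 1, the lower limit of the precision is at least $\eta(A)$.

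Conversely, take admissible skewed boxes $P_\delta$ whose sizes stay bounded away from $0$ along a sequence $\delta\to0$. Normalize the rows of their preconditioners to unit length, and let $\rho_i$ be the radii of the intervals $\boldsymbol z_i$. The $P_\delta$ lie in a fixed ball and have volumes bounded below. Hence all $\rho_i\ge\rho$, for some $\rho>0$ independent of $\delta$.

Let $r_i$ be given by (2) for the same configuration. Choose the universally quantified inputs to minimize $\langle c_i,Ax\rangle$. This shows that the upper endpoint of $\boldsymbol z_i$ is at most $\langle c_i,Ax^0\rangle+r_i+\xi_\delta$. The symmetric bound holds for the lower endpoint. Hence $r_i\ge\rho_i-\xi_\delta\ge(1-\xi_\delta/\rho)\rho_i$. For small $\delta$, the configuration is therefore proper for $A$, and
$$(1-\xi_\delta/\rho)\operatorname{size}(P_\delta)\le\eta(A)\operatorname{size}(Z).$$
The upper limit is thus at most $\eta(A)$. ∎

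### 5.2 Oscillators with a single input

Theorem 4 applies to the first step of a system $z^{k+1}=A(z^k,u^k)$ with $m-n$ inputs. A super-exponential loss also occurs with one input and no randomness.

Let $n=2q$, and identify $\mathbb R^n$ with $\mathbb C^q$. Consider the system
$$z_l^{k+1}=e^{\mathrm i\theta_l}z_l^k+\frac{u^k}{\sqrt q}\quad(1\le l\le q),\qquad z^0=0,\quad u^k\in[-1,1],$$
where $2\pi,\theta_1,\dots,\theta_q$ are linearly independent over the rationals. Let $A_m$ be the matrix of the map $(u^0,\dots,u^{m-1})\mapsto z^m$. The second reachability method of Goubault and Putot (2021) applies one AE extension to the iterated map. With the successive inputs as arguments, its precision at horizon $m$ is at most $\eta(A_m)$.

**Theorem 7.** *For this system, the reachable set contains a cube of precision at least $1/(2e)$ for all large $m$, whereas*
$$\limsup_{m\to\infty}\eta(A_m)\le(\kappa_4/n)^{n/12}.$$

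**Proof.** The columns of $A_m$ are the unit vectors $q^{-1/2}(e^{\mathrm ij\theta_l})_l$, for $0\le j<m$. By Weyl's equidistribution theorem, their empirical measure $\mu_m$ converges weakly to the uniform measure $\mu$ on the torus $\{|z_l|=q^{-1/2}\text{ for all }l\}$. Let $X,X'$ be independent with law $\mu$.

For $|y|=1$, the variable $Y=\langle y,X\rangle$ satisfies $\mathbb EY^2=1/n$ and $\mathbb EY^4\le3/n^2$. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac1{\sqrt{3n}}.$$
The functions $y\mapsto\int|\langle y,z\rangle|\,d\mu_m(z)$ are $1$-Lipschitz, so they converge uniformly on the sphere. For large $m$, the reachable set thus contains the ball of radius $m/(2\sqrt n)$, and so a cube of side $m/n$. With (1), this proves the first assertion.

Theorem 3 with $h=1$ now gives, for large $m$,
$$\eta(A_m)\le8en\,\sup\{\mu_m(K_L):|\det L|\ge60^{-n}\}. \tag{13}$$

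The $q$ complex coordinates of $\sqrt q\,(X+X')$ are independent. Each has the planar density
$$\varphi(z)=\frac1{\pi^2|z|\sqrt{4-|z|^2}}\qquad(|z|<2),$$
which belongs to $L^{3/2}$. If $|\det L|\ge60^{-n}$, then $\operatorname{vol}(K_L)\le120^n/n!$. Hölder's inequality yields
$$(\mu*\mu)(2K_L)\le\|\varphi\|_{3/2}^{\,q}\operatorname{vol}(2\sqrt q\,K_L)^{1/3}\le(\kappa/n)^{n/6}.$$

By convexity, $\mu_m(K_L)^2\le(\mu_m*\mu_m)(2K_L)$. The measures $\mu_m*\mu_m$ converge weakly to $\mu*\mu$. Weak convergence to an absolutely continuous probability measure on $\mathbb R^n$ is uniform over convex sets (Ranga Rao, 1962). The supremum in (13) therefore has upper limit at most $(\kappa/n)^{n/12}$. The factor $8en$ is absorbed in $\kappa_4$. ∎

## 6. Conclusion and future work

We determined the worst-case precision of one component-wise AE extension. It is known up to a constant factor for $m\le n^{\alpha n}$ with $\alpha<1/2$ fixed, and up to a factor exponential in $n$ when $m$ is unrestricted. Better scalar extensions, output preconditioners and sub-boxes cannot improve on these orders. A method that does must change the reduction itself, for instance by reparameterizing the inputs as in Remark 2.

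Three questions remain open. We do not know whether the factor $\log^2n$ in (4) can be removed, nor the optimal constant in the rate $(\kappa/n)^{n/2}$. Finally, for the first reachability method of Goubault and Putot (2021), which computes a new skewed box at every step, our bounds concern each step separately and do not determine the loss over a long horizon.
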